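# Rational Composite Estimation: How Many Nadaraya–Watson Estimators Does the Optimal Rate Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combining Nadaraya–Watson estimators over bandwidths can improve their convergence rate. We determine how far this improvement can go. The setting is estimation at an interior point, with a β-Hölder regression function and design density, normal errors, and $m$ bandwidths in fixed ratios. The kernel is a bounded symmetric probability density with a finite moment of order $2q$, where $q\ge0$ is an integer. Some such kernel and some function of the $m$ estimates attain the minimax rate $n^{-\beta/(2\beta+1)}$ if and only if $\beta\le 2m$ or $m\ge 2\lfloor 3q/2\rfloor+3$. Thus exactly three estimates are needed to cover every smoothness, five if the kernel has finite variance, and nine if it has a finite fourth moment. The rate is attained by a rational regression on the bandwidth, with a specially constructed kernel. Nonrandom weights cannot beat the uniform rate $n^{-2m/(4m+1)}$ for any of these kernels.

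## 1. INTRODUCTION

The use of several bandwidths to cancel smoothing bias goes back at least to Schucany and Sommers (1977). Härdle (1986) treated regression, Terrell and Scott (1980) used a multiplicative combination, and Jones and Foster (1993) gave a unified account. Lin, Li, Wang and Zhu (2013, 2019) placed such methods in a general scheme, asymptotic composite regression (ACR). It regresses initial estimators on a function of the tuning parameter and reports the intercept. Applied to Nadaraya–Watson (N-W) estimators with a second-order kernel, ACR raises the rate from $n^{-2/5}$ to $n^{-4/9}$ when the regression function and design density have four derivatives. For related methods see Cheng, Huang, Liu and Peng (2018), Chernova, Lavancier and Rochet (2018), and Okuno and Shimodaira (2020).

These methods remove finitely many terms of a bias expansion, so higher smoothness calls for more initial estimators. The familiar count is that $m$ of them reach order $2m$. Infinite order is available from signed flat-top kernels (Politis and Romano 1999; McMurry and Politis 2004), some of which are differences of two nonnegative kernels. In random-design regression, however, that device combines numerators and denominators separately. A composite estimator is given only their ratios.

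Is the order $2m$ therefore a true limit of composition? We answer this for bounded symmetric nonnegative kernels, bandwidths in fixed ratios, and a design density as smooth as the regression function. The lower bounds assume normal errors and concern uniform rates. Put
$$m_q=2\lfloor 3q/2\rfloor+3,\qquad (m_0,m_1,m_2,m_3,m_4,\dots)=(3,5,9,11,15,\dots).$$

1. (*Linear ceiling*) With nonrandom weights, no kernel gives an order above $2m$.
2. (*Rational composition*) There is a positive kernel with a finite moment of order $2q$ for which one fixed function of $m_q$ N-W estimators is rate optimal at every smoothness. Only the common bandwidth factor depends on the smoothness.
3. (*Exact count*) With $m<m_q$ estimators, no kernel having that moment and no measurable rule is rate optimal at any smoothness above $2m$.

The kernel conditions (C4) and (C5) of Lin et al. (2013) correspond to $q=1$ and $q=2$. We know of no earlier form of the second or third statement.

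Section 2 constructs the kernel and Section 3 defines the estimator. The theorems are stated in Section 4, and the proofs are collected in the Appendix.

## 2. MOTIVATING EXAMPLES AND A TERMINATING REPRESENTATION

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where $Y=r(X)+e$ and $X$ has density $f$ on $[0,1]$. Fix $x\in(0,1)$ and write $K_t(u)=K(u/t)/t$. The initial estimators are
$$\hat r_k=\frac{\sum_iY_iK_{h_k}(X_i-x)}{\sum_iK_{h_k}(X_i-x)},\qquad k=1,\dots,m,$$
with $0/0=0$. We use the following conditions.

- **(A1)** $K$ is a bounded symmetric probability density with $\int u^{2q}K(u)\,du<\infty$.
- **(A2)** $h_k=\tau_kh$, where the $\tau_k>0$ are fixed and distinct, and $h=h_n$ is nonrandom with $h\to0$ and $nh\to\infty$.
- **(A3)** $E(e\mid X)=0$ and $\mathrm{Var}(e\mid X)\le\sigma^2$.
- **(A4)** $e\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$.

A *composite estimator* is any Borel function $\Phi_n(\hat r_1,\dots,\hat r_m)$. It is *linear* if it equals $\sum_kw_{k,n}\hat r_k$ with nonrandom weights. The rate-accelerated estimator of Lin et al. (2013) is linear.

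For $\beta>0$, let $l$ be the largest integer below $\beta$. Let $[\phi]_\beta$ be the Hölder constant of $\phi^{(l)}$ with exponent $\beta-l$, and put $\|\phi\|_\beta=\max_{j\le l}\|\phi^{(j)}\|_\infty+[\phi]_\beta$. For $D\ge1$ define
$$\mathcal F(\beta,D)=\{(r,f):\ \|r\|_\beta\le D,\ \|f\|_\beta\le D,\ f(x)\ge1/D\},$$
with norms taken on $[0,1]$. Under (A4), no estimator based on the full sample has a uniform rate faster than $\delta_n=n^{-\beta/(2\beta+1)}$ (Stone 1980).

Extend functions by zero outside $[0,1]$, and put
$$\mathcal K_t\phi=\int K(u)\phi(x+tu)\,du,\qquad \rho_k=\frac{\mathcal K_{h_k}(rf)}{\mathcal K_{h_k}f}.$$
Thus $\rho_k$ is the population version of $\hat r_k$.

*Example 1 (Compact support).* If $K$ has compact support, Taylor's formula in the numerator and denominator gives
$$\rho_k=r(x)+\sum_{0<2j<\beta}c_jh_k^{2j}+O(h^\beta),\tag{2.1}$$
uniformly on $\mathcal F(\beta,D)$. The number of unknown coefficients grows with $\beta$. □

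*Example 2 (Fejér kernel).* Suppose for a moment that the design is on the whole line, and that $f$ and $rf$ have compactly supported Fourier transforms. Let $K$ have Fourier transform $(1-|\omega|)_+$. Then $\mathcal K_tf$ and $\mathcal K_t(rf)$ are affine in $t$ for small $t$, so
$$\rho_k=\frac{r(x)+ah_k}{1+bh_k}.$$
The power series of this ratio is in general infinite, but it involves only three unknowns. □

An arbitrarily small contamination gives any compactly supported kernel a representation of the second type, on all Hölder classes at once. Fix $\alpha\in(2q,2q+2)$ and let
$$\xi(\tau)=(\tau^2,\tau^4,\dots,\tau^{2q},\tau^\alpha)^T,\qquad \xi_k=\xi(\tau_k).$$

**Proposition 2.1.** *Let $K_*$ be a bounded symmetric density supported in $[-1,1]$, and let $0<\varepsilon<1$. There is a symmetric density $G(u)\asymp(1+|u|)^{-1-\alpha}$ such that $K=(1-\varepsilon)K_*+\varepsilon G$ satisfies (A1) and has the following property. Under (A2) with $m\ge q+1$, for every $\beta$ and $D$, uniformly on $\mathcal F(\beta,D)$,*
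$$\rho_k(1+b^T\xi_k)=r(x)+a^T\xi_k+O(h^\beta),\qquad k=1,\dots,m.\tag{2.2}$$
*The vectors $a,b$ depend on $(r,f,h)$ but not on $k$, and $b=o(1)$.*

## 3. RATIONAL COMPOSITE ESTIMATION

### 3.1. A Regression with Estimated Covariates

Replacing $\rho_k$ by $\hat r_k$ in (2.2) gives a linear regression of $\hat r_k$ on $\xi_k$ and $\hat r_k\xi_k$, with intercept $r(x)$. We define the *rational composite estimator* $\tilde r_R$ by
$$(\tilde r_R,\tilde a,\tilde b)\in\arg\min_{\theta,\ a,\ \|b\|_\infty\le1}\ \sum_{k=1}^m\{\hat r_k(1+b^T\xi_k)-\theta-a^T\xi_k\}^2.\tag{3.1}$$
If there are several minimizers, we take the one of least Euclidean norm. The rule does not involve $n$, $\beta$ or $D$.

Rational extrapolation is classical in numerical analysis (Bulirsch and Stoer 1964), and fitting after clearing the denominator is due to Levy (1959). Such a fit need not identify all its coefficients. We show that its intercept is nevertheless stable.

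### 3.2. Bandwidth Ratios

Take $m=m_q$, which is $3q+3$ for even $q$ and $3q+2$ for odd $q$. For even $q$, any distinct ratios may be used.

For odd $q$, take $\tau_k=\lambda^{k-1}$ with $\lambda>1$ chosen as follows. For every $q$, the set
$$\mathcal E=\{0,2,\dots,4q\}\cup\{\alpha,\alpha+2,\dots,\alpha+2q\}\cup\{2\alpha\}$$
has $3q+3$ elements. Put $c_s=\prod_{s'\in\mathcal E\setminus\{s\}}(\lambda^s-\lambda^{s'})^{-1}$. We require
$$\frac{c_{\alpha+2q}^2}{4c_{4q}c_{2\alpha}}<1.\tag{3.2}$$

The numbers $4q<\alpha+2q<2\alpha$ are the three largest elements of $\mathcal E$, so the denominator is positive. They are also equally spaced, so as $\lambda\downarrow1$ the left side of (3.2) tends to
$$\prod_{s\in\mathcal E,\ s<4q}\frac{(4q-s)(2\alpha-s)}{(\alpha+2q-s)^2}<1.$$
Hence every $\lambda$ close enough to 1 is allowed. For $q=1$, $\alpha=3$ and $\lambda=2$, the left side is about $0.79$, so the bandwidths $h,2h,4h,8h,16h$ may be used.

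## 4. THEORETICAL PROPERTIES AND THE OPTIMAL NUMBER OF BANDWIDTHS

We first show that a better kernel alone cannot lift linear composition above order $2m$.

**Theorem 4.1.** *Assume (A1), (A2) and (A4). For each $\beta>0$ there are $D$ and $c>0$ such that every linear composite estimator $\tilde r$ satisfies, for all large $n$,*
$$\sup_{\mathcal F(\beta,D)}P\{|\tilde r-r(x)|\ge c\,n^{-2m/(4m+1)}\}>1/4.$$

The rational rule has no such ceiling.

**Theorem 4.2.** *Let $K$ be the kernel of Proposition 2.1. Let $m=m_q$, with ratios as in Subsection 3.2. Under (A2) and (A3), for every $\beta>0$ and $D\ge1$,*
$$\sup_{\mathcal F(\beta,D)}E\{\tilde r_R-r(x)\}^2=O\Big(h^{2\beta}+\frac1{nh}\Big).$$
*The choice $h=n^{-1/(2\beta+1)}$ gives the minimax order $\delta_n^2$.*

**Remark 4.1.** Under the fourth-moment kernel condition of Lin et al. (2013), nine estimates thus give rates arbitrarily close to $n^{-1/2}$ for sufficiently smooth $r$ and $f$. A linear composite of nine estimates cannot beat $n^{-18/37}$. The constants in Theorem 4.2 may be large, and we make no claim about finite samples.

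The number $m_q$ cannot be reduced by changing the kernel or the rule.

**Theorem 4.3.** *Assume (A1) and (A4). Let $m<m_q$ and $\beta>2m$, and fix distinct ratios $\tau_1,\dots,\tau_m$. There is a $D$ with the following property. For every sequence $h$ satisfying (A2), every composite estimator $\tilde r$ and every $M<\infty$,*
$$\sup_{\mathcal F(\beta,D)}P\{|\tilde r-r(x)|>M\delta_n\}>1/4\quad\text{for all large }n.$$

**Corollary 4.4.** *Assume (A4), and fix $q$, $m$ and $\beta$. There exist a kernel satisfying (A1), bandwidths satisfying (A2), and a composite estimator with maximal mean squared error $O(\delta_n^2)$ on every $\mathcal F(\beta,D)$ if and only if*
$$\beta\le2m\qquad\text{or}\qquad m\ge m_q.$$

**Remark 4.2.**

(a) *The jump.* With a finite-variance kernel, the largest smoothness covered by one, two, three and four estimates is 2, 4, 6 and 8. Five estimates cover every smoothness.

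(b) *Parity.* Representation (2.2) has $2q+3$ unknowns, but for $q\ge2$ that many estimates are not enough. The numerator of a difference of two such ratios has $3q+3$ coefficients. For odd $q$, one estimate can be saved because two odd functions on a sphere have a common zero.

(c) *Scope.* The lower bounds are uniform over a class, so they do not contradict rate improvements at a fixed regression function. They do not cover rules that also use the design points, or bandwidth ratios that change with $n$.

## APPENDIX: PROOFS

Translate so that $x=0$, and call the design interval $J$. Let $U$ have density $K$, so that $\mathcal K_t\phi=E\phi(tU)$. The letters $c,C$ denote positive constants.

A *monomial* is a function $t^s(\log t)^j$ with $s$ real and $j\ge0$ an integer. A set of monomials is *closed* if lowering $j$ never leads out of it. We use the following consequence of Rolle's theorem (Pólya and Szegő 1976, Part V, Problem 75).

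**(Z)** A nonzero real combination of a closed set of $N$ monomials has at most $N-1$ positive zeros. Hence such combinations interpolate uniquely at any $N$ distinct positive points.

**Lemma A.1.** *Assume (A1) and (A2). The matrix $\Gamma=(\int K_{\tau_k}K_{\tau_j})_{k,j}$ is positive definite. Uniformly on $\mathcal F(\beta,D)$:*

*(i) under (A3), $E(\hat r_k-\rho_k)^2=O(1/(nh))$;*

*(ii) under (A4), the total variation distance between the law of $(\hat r_k)_k$ and $N\big((\rho_k)_k,\ \sigma^2\Gamma/(nhf(0))\big)$ tends to zero.*

*Proof.* If $\sum v_kK_{\tau_k}=0$, then $E|U|^{i\omega}\sum v_k\tau_k^{i\omega}=0$ for all real $\omega$. The first factor is nonzero near $\omega=0$, so $v=0$. Thus the $K_{\tau_k}$ are linearly independent, and $\Gamma$ is positive definite.

The average $\hat f_k=n^{-1}\sum_iK_{h_k}(X_i)$ has mean $f(0)+o(1)$ and variance $O(1/(nh))$. Also,
$$\hat f_k(\hat r_k-\rho_k)=n^{-1}\sum_iK_{h_k}(X_i)(Y_i-\rho_k)$$
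has mean zero and variance $O(1/(nh))$. This handles the event $\hat f_k\ge f(0)/2$. Its complement has probability $O(1/(nh))$, and given any design the second moment of $\hat r_k-\rho_k$ is at most $4D^2+\sigma^2$. This proves (i).

Under (A4), the vector $\sqrt{nh}(\hat r_k-\rho_k)_k$ is normal given the design. By equicontinuity and dominated convergence, $h\int K_{h_k}^2(r-\rho_k)^2f\to0$. Its conditional mean is therefore $o_p(1)$. Its conditional covariances are
$$\frac{\sigma^2h}{n\hat f_k\hat f_j}\sum_iK_{h_k}(X_i)K_{h_j}(X_i)=\frac{\sigma^2\Gamma_{kj}}{f(0)}+o_p(1),$$
by Chebyshev's inequality. The conditional total variation distance thus tends to zero in probability. Averaging over the design gives (ii). □

### Proof of Proposition 2.1

Let $G_0(u)=c_0\min(1,|u|^{-1-\alpha})$, normalized to be a density. Put
$$K_0=(1-\varepsilon)K_*+\varepsilon G_0,\qquad H(u)=\varepsilon c_0|u|^{-1-\alpha}.$$
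The function $K_0-H$ vanishes outside $[-1,1]$. Since $2q+2>\alpha$, the numbers $\nu_j=\int u^{2j}(K_0-H)$, $j>q$, are finite and bounded in $j$. Hence
$$\Theta(\omega)=\sum_{j>q}(-1)^j\nu_j\,\omega^{2j}/(2j)!$$
is entire. Take an even $\chi\in C_c^\infty$ equal to 1 near zero. For $0<\delta\le1$, let $S_\delta$ be the even Schwartz function with Fourier transform $\chi(\omega/\delta)\Theta(\omega)$. Its moment of order $2j$ is $0$ for $j\le q$ and $\nu_j$ for $j>q$.

Each derivative of $\chi(\omega)\delta^{-2q-2}\Theta(\delta\omega)$ is bounded uniformly in $\delta$. Rescaling and integrating by parts gives
$$|S_\delta(u)|\le C\delta^{2q+3}(1+\delta|u|)^{-1-\alpha}\le C\delta^{2q+2-\alpha}(1+|u|)^{-1-\alpha}.$$
Fix $\delta$ so small that $|S_\delta|\le\varepsilon G_0/2$, and put $G=G_0-S_\delta/\varepsilon$. Then $G$ is a density of the stated size, and $K=K_0-S_\delta$ satisfies (A1). Moreover, $K-H$ decreases faster than every power at infinity, and
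$$\int u^{2j}(K-H)=0\qquad(j>q).\tag{A.1}$$

Let $v\in\mathbb R^m$ satisfy $\sum v_k\xi_k=0$, and put $L=\sum v_kK_{\tau_k}$. Since $H_\tau=\tau^\alpha H$, we also have $L=\sum v_k(K-H)_{\tau_k}$. So $L$ is bounded and rapidly decreasing. All its moments of positive integer order vanish: the odd ones by symmetry, those of order $2,\dots,2q$ by the choice of $v$, and the rest by (A.1).

If $\|\phi\|_\beta\le C$, the zero extension of $\phi$ differs from its Taylor polynomial at 0 by at most $C'|u|^\beta$ on the whole line. Therefore
$$\sum_kv_k\{\mathcal K_{h_k}\phi-\phi(0)\}=\int L(u)\{\phi(hu)-\phi(0)\}\,du=O(h^\beta).$$
Thus the vector $(\mathcal K_{h_k}\phi-\phi(0))_k$ is within $O(h^\beta)$ of the column space of the matrix with rows $\xi_k^T$. This matrix has full column rank by (Z), and the vector is $o(1)$. So the coefficients of its projection are $o(1)$. Apply this to $rf/f(0)$ and $f/f(0)$, and use $|\rho_k|\le D$, to obtain (2.2). □

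### Proof of Theorem 4.1

A $N(\mu,s^2)$ variable has modulus at least $\max(|\mu|,s)$ with probability above $0.3$. By Lemma A.1(ii), it suffices to bound this maximum from below for
$$\mu=\sum w_k\rho_k-r(0),\qquad s^2=\frac{\sigma^2w^T\Gamma w}{nhf(0)}.$$
If $\sum w_k<1/2$, the function $r\equiv1$ gives $|\mu|>1/2$. Otherwise $s\ge c(nh)^{-1/2}$ throughout the class.

In the second case, take $f_b(u)\propto1+bu^2$ and $r_b(u)=u^2/(1+bu^2)$ on $J$, for $0\le b\le1$. These pairs lie in one class $\mathcal F(\beta,D)$. They have $r_b(0)=0$ and
$$\rho_k=\frac{v_k}{1+bv_k},\qquad v_k=\frac{\mathcal K_{h_k}(u^21_J)}{\mathcal K_{h_k}1_J}\in[ch^2,1].$$
The function $\mu(b)\prod_k(1+bv_k)$ is a polynomial of degree $m-1$ in $b$. Its leading coefficient is $(\sum w_k)\prod v_k\ge ch^{2m}$. Equivalence of norms on these polynomials gives $\max_b|\mu(b)|\ge ch^{2m}$. Finally, $\max\{h^{2m},(nh)^{-1/2}\}\ge n^{-2m/(4m+1)}$. □

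### Proof of Theorem 4.2

With $a,b$ from (2.2), put $A(\tau)=r(0)+a^T\xi(\tau)$ and $B(\tau)=1+b^T\xi(\tau)$. Define $\tilde A,\tilde B$ in the same way from the minimizer in (3.1). The two residual vectors are
$$\epsilon_k=\hat r_kB(\tau_k)-A(\tau_k),\qquad\tilde\epsilon_k=\hat r_k\tilde B(\tau_k)-\tilde A(\tau_k).$$
For small $h$ the vector $b$ is feasible, so $\|\tilde\epsilon\|\le\|\epsilon\|$. By (2.2) and Lemma A.1(i), $E\|\epsilon\|^2=O(h^{2\beta}+1/(nh))$.

The function $N=A\tilde B-\tilde AB$ is a combination of the powers $\tau^s$, $s\in\mathcal E$. It satisfies
$$N(0)=r(0)-\tilde r_R,\qquad|N(\tau_k)|=|\tilde\epsilon_kB(\tau_k)-\epsilon_k\tilde B(\tau_k)|\le C\|\epsilon\|.$$
It remains to show that $|N(0)|\le C\|\epsilon\|$. For even $q$ we have $m=|\mathcal E|$, and this follows from (Z).

Let $q$ be odd. The $c_s$ are the divided-difference weights at the points $\lambda^s$. Therefore $N_*(\tau)=\sum_sc_s\tau^s/c_0$ vanishes at every $\tau_k$, and $N_*(0)=1$. The function $N-N(0)N_*$ has no constant term and agrees with $N$ at the $3q+2$ nodes. By (Z), its coefficients are $O(\|\epsilon\|)$.

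We now pass to the unit sphere in coordinates $(z_0,z_1,y)$. In $A,B,\tilde A,\tilde B$ make the replacements
$$\tau^{2j}\mapsto z_0^{q-j}z_1^j,\qquad\tau^\alpha\mapsto y.$$
In $N$ and $N_*$ make the replacements
$$\tau^{2j}\mapsto z_0^{2q-j}z_1^j,\qquad\tau^{\alpha+2j}\mapsto z_0^{q-j}z_1^jy,\qquad\tau^{2\alpha}\mapsto y^2.$$
The identity $N=A\tilde B-\tilde AB$ is preserved.

By (3.2), $N_*(0,z_1,y)$ is a definite quadratic form in $(z_1^q,y)$. By compactness, there is a fixed $\delta>0$ such that $|N_*|\ge\delta$ on the part of the sphere where $|z_0|^q\le\delta$.

Since $q$ is odd, $A$ and $B$ are odd functions. By the Borsuk–Ulam theorem they have a common zero on the sphere, and there $N=0$. At that point $B=0$ gives $|z_0|^q\le\|b\|_1\le\delta$ for small $h$. Evaluating $N-N(0)N_*$ there yields $\delta|N(0)|\le C\|\epsilon\|$. □

### Proof of Theorem 4.3

Suppose the theorem is false. Then for every $D\ge1$ there are a sequence $h$, a composite estimator and a constant $M>0$ for which the displayed supremum is at most $1/4$ for infinitely many $n$. We work along those $n$.

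Consider two sequences of pairs $(r_1,f_1)$ and $(r_2,f_2)$ in $\mathcal F(\beta,D)$. Along any subsequence,
$$f_1(0)-f_2(0)\to0,\quad \rho^{(1)}-\rho^{(2)}=o((nh)^{-1/2})\quad\Longrightarrow\quad|r_1(0)-r_2(0)|\le2M\delta_n\ \text{ eventually}.\tag{A.2}$$
Indeed, by Lemma A.1(ii) the two laws merge in total variation. A larger separation would give a test whose two error probabilities sum to at most $1/2$.

Steps 1–3 show that (A.2) forces a rigid structure on $K$. Steps 4 and 5 use that structure to violate (A.2).

**Step 1: a dilation equation.** Take the uniform design. Comparing the constants $0$ and $3M\delta_n$ in (A.2) shows that $(nh)^{-1/2}=O(\delta_n)$. Hence $\delta_n=O(h^\beta)$.

Next compare $0$ with functions $\phi$ such that $\|\phi\|_\beta\le1$ and $\mathcal K_{h_k}\phi=0$ for all $k$. By (A.2), for large $n$ the functional $\phi\mapsto\phi(0)$ has norm at most $2M\delta_n$ on the common null space of the $\mathcal K_{h_k}$. We use the usual duality of optimal recovery (Micchelli and Rivlin 1977). A norm-preserving Hahn–Banach extension differs from $\phi(0)$ by a combination of the $\mathcal K_{h_k}\phi$. So there are weights with
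$$\Big|\sum_kw_{k,n}\mathcal K_{h_k}\phi-\phi(0)\Big|\le2M\delta_n\|\phi\|_\beta\quad\text{for all }\phi.$$
Insert $\phi=\psi(\cdot/h)$ with $\psi\in C_c^\infty(\mathbb R)$. Then $\mathcal K_{h_k}\phi=\mathcal K_{\tau_k}\psi$ for small $h$, and $h^\beta\|\phi\|_\beta\to[\psi]_\beta$. Since the $K_{\tau_k}$ are linearly independent, the weights are bounded.

Pass to a subsequence on which $w_{k,n}\to w_k$ and $\delta_n/h^\beta\to\ell_0$. Then
$$\Big|\sum_kw_k\mathcal K_{\tau_k}\psi-\psi(0)\Big|\le2M\ell_0[\psi]_\beta.$$
An integrable function cannot represent a point mass, so $\ell_0>0$. On this subsequence,
$$h^\beta\asymp\delta_n\asymp(nh)^{-1/2}.\tag{A.3}$$
Replacing $\psi$ by $\psi(t\,\cdot)$ gives
$$\sum_kw_k\mathcal K_{\tau_kt}\psi=\psi(0)+O(t^\beta)\qquad(t\downarrow0,\ \psi\in C_c^\infty).\tag{A.4}$$
In particular $\sum w_k=1$. We keep the weights obtained from $D=1$.

**Step 2: a positive smoothing density.** Let $W(s)=\sum w_k\tau_k^s$. It has finitely many real zeros, and $W(0)=1$. Let $\Pi$ be the polynomial with exactly these zeros, counted with multiplicity, and with $\Pi(0)=1$. Write $\tilde\mu(s)=\int e^{s\eta}d\mu(\eta)$ for Laplace transforms. We claim that there are probability densities $g,\nu\in C_c^\infty(\mathbb R)$ with
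$$\Pi\,\tilde\nu=W\,\tilde g.\tag{A.5}$$
Positivity results of this kind were studied by Diamond and Essén (1978). We prove the version needed here.

If a compactly supported signed measure $\mu_0$ has $\tilde\mu_0(s_0)=0$, then $\tilde\mu_0(s)/(s-s_0)$ is the transform of the compactly supported function
$$\eta\mapsto e^{-s_0\eta}\int_{(\eta,\infty)}e^{s_0\zeta}\,d\mu_0(\zeta).$$
Start from $\sum w_k\delta_{\log\tau_k}$ and repeat this division. We obtain a compactly supported $\mu$ with $\tilde\mu=W/\Pi>0$ on $\mathbb R$. It is either finitely atomic or has a piecewise exponential-polynomial density. So it has constant sign near each end of the convex hull $I$ of its support. Letting $s\to\pm\infty$ shows that both signs are positive.

Put $g_T(\eta)=\exp\{-1/(1-\eta^2/T^2)\}$ for $|\eta|<T$, and zero elsewhere. We show that $g_T*\mu\ge0$ for large $T$. Otherwise, along a sequence $T\to\infty$, some translate $\bar g_T$ of $g_T$ has $\int\bar g_T\,d\mu<0$. Scale it so that its maximum on $I$ is 1, attained at $\eta_T$. We may assume that $\eta_T\to\eta_0$ and that $s_T=(\log\bar g_T)'(\eta_T)\to s\in[-\infty,\infty]$.

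If $s$ is finite, then $\eta_T$ is at distance at least $c\sqrt T$ from the ends of the support of $\bar g_T$. Differentiating twice gives $(\log\bar g_T)''=O(T^{-1/2})$ on $I$. Thus $\bar g_T\to e^{s(\eta-\eta_0)}$ uniformly on $I$, and the integral has a positive limit. This is a contradiction.

If $s=+\infty$, then eventually $\eta_T$ is the right end $\eta_0$ of $I$. Choose $\delta>0$ with $\mu\ge0$ on $[\eta_0-2\delta,\eta_0]$. Log-concavity of $\bar g_T$ gives
$$\int\bar g_T\,d\mu\ge\bar g_T(\eta_0-\delta)\big\{\mu([\eta_0-\delta,\eta_0])-e^{-s_T\delta}|\mu|(I)\big\}\ge0$$
for large $T$, again a contradiction. The case $s=-\infty$ is symmetric. Taking $g\propto g_T$ and $\nu=g*\mu$ proves (A.5).

**Step 3: the available bias terms.** Put $\kappa=(\beta-2m)/3$. Choose $\gamma\in(\beta-\kappa,\beta)$ with $\Pi(\gamma)\ne0$, so that $\gamma>2m$.

Let $p$ be a finite combination of 1 and monomials with $0<s<\gamma$. Say that $\phi\in C_c^\infty$ *represents* $p$ if
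$$\mathcal K_t\phi=p(t)+O(t^\gamma)\qquad(t\downarrow0).$$
Necessarily $p(0)=\phi(0)$. The represented functions form a linear space $\mathcal S$ that is invariant under dilation. It has three further properties.

(a) *Every monomial occurring in a member of $\mathcal S$ lies in $\mathcal S$, as do those obtained by lowering its power of $\log t$.* The dilates of $p$ span a finite-dimensional space. This space is therefore invariant under $t\,d/dt$, and polynomials in that operator isolate the stated monomials.

(b) *If $p\in\mathcal S$ and $p(0)=0$, then $p$ has representers of arbitrarily small supremum norm, supported arbitrarily near 0.* By (a), $p(\delta t)=\sum_id_i(\delta)p_i(t)$, where the $p_i$ are fixed monomials with representers $\phi_i$, and $d_i(\delta)\to0$ as $\delta\to0$. Then $\sum_id_i(\delta)\phi_i(u/\delta)$ represents $p$.

(c) *For every $\phi\in C_c^\infty$, the function $\phi^\nu(u)=\int\phi(e^\eta u)\nu(\eta)\,d\eta$ represents a member of $\mathcal S$.* The operator $t\,d/dt$ acts on $\mathcal K_t\phi^\nu$ by replacing $\nu$ with $-\nu'$. Define $\phi^g$ like $\phi^\nu$. By (A.5) and (A.4),
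$$\Pi(t\,d/dt)\,\mathcal K_t\phi^\nu=\sum_kw_k\mathcal K_{\tau_kt}\phi^g=\phi(0)+O(t^\gamma).$$
For real $s\ne\gamma$, an equation $(t\,d/dt-s)u=O(t^\gamma)$ has a solution of order $O(t^\gamma)$: integrate from 0 if $s<\gamma$, and from 1 if $s>\gamma$. Treat the factors of $\Pi$ in turn. It follows that $\mathcal K_t\phi^\nu-\phi(0)$ is a combination of monomials whose exponents are zeros of $\Pi$, plus $O(t^\gamma)$. Boundedness excludes negative exponents, and exponents above $\gamma$ join the remainder. This proves (c).

Take an even $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ near 0. Since $\nu$ is a probability density, $F=\chi^\nu$ has the same properties. We choose $\chi$ so that $F$ is supported inside $J$. By (c), $F$ represents some $1-p_0$ with $p_0(0)=0$. By (a), $1$ and $p_0$ lie in $\mathcal S$. Also,
$$P(|U|>C/t)\le1-\mathcal K_tF\le P(|U|>c/t).$$

If $p_0=0$, put $\alpha=\gamma$. Otherwise let $t^\alpha(\log t)^j$ be the leading monomial of $p_0$, so that $0<\alpha<\gamma$. In both cases $E|U|^s<\infty$ for $0\le s<\alpha$. In the second case $P(|U|>1/t)\asymp t^\alpha|\log t|^j$. Together with (a) and (A1), this gives
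$$\alpha<\gamma\quad\Longrightarrow\quad t^\alpha\in\mathcal S,\quad E|U|^\alpha=\infty,\quad\alpha>2q.\tag{A.6}$$

For $j\ge1$, the function $\phi_j=(u^{2j}\chi)^\nu$ is $u^{2j}$ times a bounded nonnegative function that is a positive constant near 0. If $2j<\alpha$, then $t^{-2j}\mathcal K_t\phi_j$ has a finite positive limit. If $2j=\alpha<\gamma$, it tends to infinity by Fatou's lemma, while $\mathcal K_t\phi_j=O(t^s)$ for every $s<\alpha$. Reading off the leading monomial and using (a) and (c), we obtain
$$t^{2j}\in\mathcal S\ \text{ if }2j<\alpha,\qquad t^\alpha\log t\in\mathcal S\ \text{ if $\alpha<\gamma$ is an even integer}.\tag{A.7}$$

**Step 4: a factorization.** We find a finite-dimensional space $V\subset\mathcal S$ of functions vanishing at 0, a fixed $B\in1+V$, and a number $d\le2m$ with the following property. For each small $h$ there are $v,v'\in V$ and $\Delta\in h^d+V$, with coefficients $O(|\log h|^C)$, such that
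$$\Delta B+vv'=0\quad\text{at }t=h_1,\dots,h_m.\tag{A.8}$$
In each case below, (Z) supplies a function $N_*$ that equals 1 at zero and vanishes at the $\tau_k$. We then write $N(t)=h^dN_*(t/h)$ in the form $\Delta B+vv'$.

*Case 1: $\alpha>m$.* Put $j=\lfloor m/2\rfloor$ and $B=1$. If $m$ is even, let $V$ be spanned by $t^2,\dots,t^{2j}$, and build $N_*$ from the exponents $0,2,\dots,4j$. If $m$ is odd, put $s=\min(\alpha,m+1)$, add $t^s$ to this space, and add $2j+s$ to these exponents. By (A.6) and (A.7), $V\subset\mathcal S$.

There are $m+1$ exponents. Let $d\le2m$ be the largest, so that $N$ has bounded coefficients. If $m=1$, take $\Delta=N$ and $v=v'=0$. Otherwise let $\Delta$ collect the terms of $N$ with exponent at most $2j$, and put $v=t^{2j}$ and $v'=(N-\Delta)/v$.

*Case 2: $\alpha\le m$.* Put $Q=\lfloor\alpha/2\rfloor$. By (A.6), $Q\ge q$, so $m<m_Q$. Add fixed nodes, if necessary, to have exactly $m_Q-1$. Put $z=t^2$. Put $y=t^\alpha\log t$ if $\alpha$ is an even integer, and $y=t^\alpha$ otherwise. Then $V=\mathrm{span}\{z,\dots,z^Q,y\}\subset\mathcal S$.

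The $3Q+3$ monomials
$$1,z,\dots,z^{2Q},\qquad y,zy,\dots,z^Qy,\qquad y^2$$
are distinct and form a closed set. For even $Q$, use all of them in $N_*$ and put $d=2\alpha$. For odd $Q$, omit $y^2$ and put $d=\alpha+2Q$. In either case $d\le2m$, and $m_Q$ monomials are used.

Deleting the first or the last monomial used leaves a closed set. So by (Z), $N_*$ exists and its last coefficient is nonzero. Rescaling gives
$$N=P_0(z)+P_1(z)y+p_2y^2,\qquad\deg P_0\le2Q,\quad\deg P_1\le Q,\quad P_0(0)=h^d.$$
All coefficients are $O(\log^2h)$. The last one, which is $p_2$ for even $Q$ and the coefficient of $z^Qy$ for odd $Q$, is nonzero and independent of $h$.

If $Q=0$, take $B=1$, $\Delta=P_0+P_1y$, $v=p_2y$ and $v'=y$.

If $Q$ is odd, take $B=1$ and $v=P_1-P_1(0)$, which has degree exactly $Q$. Divide $P_0$ by $v$ and move the constant term of the quotient into the remainder. This gives $P_0=vZ+\Delta_0$, where $Z(0)=0$ and both $Z$ and $\Delta_0$ have degree at most $Q$. Take $v'=y+Z$ and $\Delta=\Delta_0+P_1(0)y$.

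If $Q\ge2$ is even, take $B=1+z^Q$ and $R=\{P_1-P_1(0)B\}/(2p_2)$. Then $R(0)=0$ and
$$N=P_1(0)yB+p_2(y+R)^2+P_0-p_2R^2.$$
The $Q$ roots of $B$, as a polynomial in $z$, are simple and nonreal. At each root choose a square root of $R^2-P_0/p_2$, making conjugate choices at conjugate roots. Interpolate these values by a real polynomial $Z$ of degree at most $Q$ with $Z(0)=0$. Then $P_0-p_2R^2+p_2Z^2=B\Delta_0$ with $\deg\Delta_0\le Q$. Hence
$$N=\{\Delta_0+P_1(0)y\}B+p_2(y+R-Z)(y+R+Z),$$
which has the required form.

In all cases, divisions involve only fixed nonzero leading coefficients, and interpolation takes place at fixed points. All coefficients are therefore $O(|\log h|^C)$. Also $\Delta(0)=N(0)=h^d$. This proves (A.8).

**Step 5: two indistinguishable models.** Let $I_0$ be an open interval about 0 on which $F=1$. By (b), we can add to $F$ a representer of $B-1+p_0$ that is supported in $I_0$ and bounded by $1/2$. The sum $F_0$ is nonnegative, is at least $1/2$ on $I_0$, and represents $B$.

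Fix a linear map $p\mapsto\phi_p$ from $\mathrm{span}(1,V)$ to representers supported in $I_0$. This is possible by (b) and by dilating a representer of 1.

Choose $D$ so large that the density $F_0/\int F_0$ satisfies the constraints of $\mathcal F(\beta,D)$ strictly. Take the sequence $h$ and the constant $M$ belonging to this $D$, and pass to a subsequence on which (A.3) holds. With $\epsilon=h^\kappa$, put
$$A_1=\epsilon v+\epsilon^2\Delta,\qquad B_1=B-\epsilon v',\qquad A_2=\epsilon v,\qquad B_2=B.$$
Then $A_1B_2-A_2B_1=\epsilon^2(\Delta B+vv')$, which vanishes at every $h_k$. For $i=1,2$ define
$$F_i=F_0+\phi_{B_i-B},\qquad f_i=F_i\Big/\int F_i,\qquad r_i=\phi_{A_i}/F_i,$$
with $r_i=0$ outside $I_0$.

The perturbations $\phi_{A_i}$ and $\phi_{B_i-B}$ have Hölder norms $O(h^\kappa|\log h|^C)$. Hence both pairs lie in $\mathcal F(\beta,D)$ for large $n$, and $f_1(0)-f_2(0)\to0$. Since $B_i(h_k)\to1$ and $\kappa+\gamma>\beta$,
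$$\rho_k^{(i)}=\frac{A_i(h_k)+O(h^{\kappa+\gamma}|\log h|^C)}{B_i(h_k)+O(h^\gamma)}=\frac{A_i(h_k)}{B_i(h_k)}+o(h^\beta).$$
The two leading ratios are equal. By (A.3), $\rho^{(1)}-\rho^{(2)}=o((nh)^{-1/2})$.

On the other hand, $F_i(0)=1$, so
$$r_1(0)-r_2(0)=\epsilon^2\Delta(0)=h^{2\kappa+d}\ge h^{\beta-\kappa}.$$
By (A.3) this is of larger order than $\delta_n$, which contradicts (A.2). □

### Proof of Corollary 4.4

Necessity follows from Theorem 4.3. If $m\ge m_q$, apply Theorem 4.2 and discard any extra estimates. If $\beta\le2m$, use the classical jackknife with a compactly supported kernel: choose weights with $\sum w_k=1$ and $\sum w_k\tau_k^{2j}=0$ for $1\le j<m$. By (2.1) and Lemma A.1(i), the mean squared error is $O(h^{2\beta}+1/(nh))$. This is $O(\delta_n^2)$ for $h=n^{-1/(2\beta+1)}$. □
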